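# One Reward for Many Tolerances: A Sharp Square-Root Law for Model-Free Settling-Time Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reward designed without a model can make the optimal policy meet a settling time for one goal region. We determine what is lost when one reward must serve $N$ nested regions, separated by shells containing infinitely many states. We consider all deterministic systems with finitely many inputs for which some unknown policy never leaves a region and advances one region per step, falling behind by at most $c\ge2$ steps over any interval. That policy enters the $n$-th region by time $n+c$. The best bounded time-invariant reward guarantees only $n+D$, where $D=\sqrt{2(c-1)N}+O(1)$ for each fixed discount factor $\gamma\in(0,1)$, and $D=\sqrt{2c(c-1)N/(c+1)}+O(1)$ for $\gamma=1$. We also find the sharp constants for infinitely many regions. Consequently, no such reward transfers a bound $\|x_k\|\le C\rho^k\|x_0\|$, with $C\ge\rho^{-2}$, to the optimal policies of all systems on the unit disk that admit it. A factor $e^{\Omega(\sqrt k)}$ is lost in the worst case at arbitrarily large times, even for smooth systems, while an explicit undiscounted reward loses only $e^{O(\sqrt k)}$.

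**Index Terms:** Reward shaping, learning-based control, settling time, exponential stabilization, fundamental limits.

## I. Introduction

Control specifications often involve several tolerances: the error must fall below 10% by one deadline, below 2% by another, or remain under a decaying envelope. In reinforcement learning, all these requirements must be expressed through one reward, chosen without knowing the dynamics. If the system can meet them, one would like the reward to ensure that the optimal policy does so too.

De Lellis et al. [1] achieved this for one goal region. They add to a bounded reward a bonus for being in the region and a penalty for leaving it. A return above a threshold then certifies a settling time and a permanence time. With zero base reward, the constants can be chosen so that every trajectory that enters on time and stays exceeds the threshold. Thus one attainable settling time passes to the optimal policy without loss. We ask how far this extends to many tolerances.

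In the literature on reward design, the closest construction is the tiered reward of Zhou et al. [2]. It assigns widely separated values to an ordered partition of the states in order to obtain Pareto-optimal policies. On the negative side, [3], [4] exhibit tasks that no Markov reward expresses exactly. These works do not quantify the settling time that must be given up. Rewards equipped with clocks [5] can express deadlines directly, but require an enlarged state.

In optimal control, stabilizability and detectability conditions yield stability of the optimal closed loop [6], [7], and suitable stage costs can be built from a controllability estimate [8]. Grüne [9] obtained tight bounds for predictive control by realizing worst-case solutions of tail-cost inequalities as control systems, an idea that we also use. To our knowledge, the best convergence guarantee over *all* rewards has not been determined.

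For bounded, time-invariant rewards and the systems of Section II, our contributions are the following.

1. We find the least delay that can be guaranteed for $N$ nested regions, up to an additive term independent of $N$ (Theorem III.5). The lower bound allows arbitrary dependence on the state, the input and the next state.
2. For infinitely many regions, we find the least possible value of $\limsup d_n/\sqrt n$, where $d_n$ is the delay at region $n$ (Theorem III.6).
3. For exponentially stabilizable systems on a ball of dimension at least two, with rate $\rho$ and overshoot $C\ge\rho^{-2}$, we show that the best envelope guaranteed by an undiscounted reward is $\rho^{k-\Theta(\sqrt k)}$. Discounting does not improve it (Theorem III.7).
4. We show that certification by a return threshold, the route taken in [1], requires a delay linear in $N$ (Proposition III.8).

Section II states the problem and Section III contains the results. Section IV evaluates the bounds on an example, and Section V concludes.

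## II. Problem statement

### A. Problem set-up

Consider the system
$$x_{k+1}=f(x_k,u_k),\qquad x_0=\tilde x_0,$$
where $f:\mathcal X\times\mathcal U\to\mathcal X$ is unknown and $u_k=\pi(x_k)$ for a policy $\pi$. We are given goal regions
$$\mathcal X=\mathcal G_0\supset\mathcal G_1\supset\dots\supset\mathcal G_N .$$
We allow $N=\infty$, with $\mathcal G_\infty=\bigcap_n\mathcal G_n$. The *level* of a state is $\nu(x)=\max\{n\le N:x\in\mathcal G_n\}$.

**Assumption II.1.** The set $\mathcal U$ is finite and has at least two elements. Each shell $\mathcal S_n=\mathcal G_n\setminus\mathcal G_{n+1}$, $n<N$, is infinite. Moreover, $\tilde x_0\in\mathcal S_0$, and $\mathcal G_N$ contains a given state $x^{\rm ref}$.

**Definition II.2 (Regular sequences).** Let $c\ge1$ be an integer. A state-space sequence $(x_k)$ is *$c$-regular* if its levels are nondecreasing and
$$\nu(x_j)\ge\min\{N,\ \nu(x_i)+(j-i)-c\}\qquad\text{for all } i\le j .$$
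The class $\mathcal F_c$ consists of all $f$ for which some *reference policy* generates a $c$-regular trajectory from every state.

For example, let $\mathcal G_n=\{\|x\|\le\rho^n\}$ with $\rho\in(0,1)$. Any policy under which the norm is nonincreasing and $\|x_k\|\le\rho^{k-c}\|x_0\|$ is a reference policy.

### B. Acceptable state-space sequences

**Definition II.3.** Let $d=(d_n)$ be a sequence of nonnegative integers, called *delays*. A state-space sequence is *$d$-acceptable* if, for every integer $1\le n\le N$, it enters $\mathcal G_n$ by time $n+d_n$ and never leaves it after entering.

A reference policy is acceptable with $d_n=c$. The designer knows that such a policy exists, but not what it is.

### C. Guaranteeing acceptability through the reward

The return of a trajectory is
$$J=\sum_{k\ge0}\gamma^k\,r(x_{k+1},x_k,u_k).$$

**Assumption II.4.** The reward $r:\mathcal X\times\mathcal X\times\mathcal U\to\mathbb R$ is bounded, and $\gamma\in(0,1]$. If $\gamma=1$, then $r(x^{\rm ref},x^{\rm ref},u)=0$ for all $u$, and $J$ is the lower limit of the partial sums.

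Assumptions II.1 and II.4 hold throughout. We say that $r$ *guarantees* $d$ if, for every $f\in\mathcal F_c$, an optimal policy from $\tilde x_0$ exists and every such policy generates a $d$-acceptable trajectory. All optimal policies must be included, since otherwise $r=0$ would qualify.

**Problem II.5.** Given $c$ and $\gamma$:

(i) for finite $N$, find the least constant delay $D(N,\gamma)$ guaranteed by some reward;

(ii) for $N=\infty$, find the slowest growth of $d_n$ guaranteed by some reward.

## III. Main results

We construct rewards in Section III-A and derive constraints on every reward in Sections III-B and III-C. The two sides are matched in Section III-D. Sections III-E and III-F treat exponential stabilization and return thresholds.

We write
$$\alpha=c-1,\qquad \beta=\frac{c}{c+1},\qquad [b]=\frac{1-\gamma^b}{1-\gamma}\quad(b\in\mathbb R),$$
with $[b]=b$ when $\gamma=1$. This function is increasing and concave, and $[0]=0$. We will use
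$$[s+b]=[s]+\gamma^s[b],\qquad \theta[b]\le[\theta b]\quad(0\le\theta\le1).\tag{1}$$

When $r\le0$, we call $-J$ the *cost*. For such rewards and finite $\mathcal U$, some stationary policy minimizes the cost over all input sequences from every state [10]. Hence every tail of an optimal trajectory of finite cost is itself optimal.

### A. A constructive procedure for reward shaping

Choose integer *checkpoints* $0=n_0<n_1<\cdots$, ending at $N$ if $N$ is finite and unbounded otherwise. Set $h_i=n_i-n_{i-1}$. As in [2], we use widely separated weights:
$$w_1=1,\qquad w_{i+1}=\frac{w_i\gamma^{n_i+c}}{3(n_{i+1}+c)} .$$
Summing a geometric series gives
$$\sum_{j>i}w_j(n_j+c)\le\tfrac12 w_i\gamma^{n_i+c}.\tag{2}$$
Let $q(n)=\sum_{i:\,n_i>n}w_i$ and $P=1+\sum_iw_i(n_i+c)$. For a transition from level $n$ to level $m$, define the bounded rewards
$$r^{\rm a}=-q(n)-P\,\mathbf 1_{\{m<n\}},\qquad r^{\rm b}=r^{\rm a}-\sum_{n+c<j<m}q(j).$$
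The extra term in $r^{\rm b}$ penalizes very fast progress. It limits how much waiting can be compensated by a later jump.

**Proposition III.1.** Let $f\in\mathcal F_c$ and $n_{i-1}<n\le n_i$. From any initial state, optimal trajectories have nondecreasing levels and enter $\mathcal G_n$ by time

(a) $n+\alpha i+h_i$, for the reward $r^{\rm a}$ and any $\gamma\in(0,1]$;

(b) $n+\alpha i+\beta h_i+1$, for the reward $r^{\rm b}$ and $\gamma=1$.

*Proof.* (a) A trajectory with nondecreasing levels that first enters $\mathcal G_{n_i}$ at time $t_i\le\infty$ has cost $\sum_iw_i[t_i]$. The reference policy therefore costs less than $P$ from every state. Thus an optimal trajectory never lowers its level.

Let $t_i$ be the entry times of an optimal trajectory. Suppose that $t_j\le n_j+\alpha j$, as holds for $j=0$. Switch to the reference policy at time $t_j$, and denote the resulting entry times by $t_i^\circ$. Then
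$$t_i^\circ\le t_j+n_i-n_j+c\qquad(i>j).\tag{3}$$
Let $j'>j$ be the first index with $t_{j'}\ne t^\circ_{j'}$, if there is one. Both of these times exceed $t_j$. If $t_{j'}>t^\circ_{j'}$, switching would lower the cost of the tail from $t_j$ by at least
$$w_{j'}\gamma^{n_{j'}+c}-\sum_{i>j'}w_i(n_i+c),$$
which is positive by (2). Hence
$$t_{j'}\le t_{j'}^\circ-1\le n_{j'}+\alpha j+\alpha\le n_{j'}+\alpha j' .$$
For $j<i<j'$, or for all $i>j$ if $j'$ does not exist, (3) gives $t_i\le n_i+\alpha i+1$. Repeating the argument from $j'$ yields
$$t_i\le n_i+\alpha i+1\qquad\text{for all }i.\tag{4}$$
Since $n_i\le n+h_i-1$, (a) follows.

(b) Given a trajectory with nondecreasing levels, form its *slowed* level sequence by replacing each transition $n\to m$ having $m>n+c+1$ with
$$n\to n+c+1\to n+c+2\to\dots\to m .$$
This string is infinite if $m=\infty$. The cost under $r^{\rm b}$ is $\sum_iw_i\tau_i$, where $\tau_i$ is the first slowed time with level at least $n_i$.

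Consider the number of slowed steps minus the number of levels gained, along a $c$-regular trajectory and below level $N$. It rises by at most $c$ over a stretch without replacements, and each replacement lowers it by $c$. So it never exceeds $c$. The reference policy thus still costs less than $P$, and optimal trajectories have nondecreasing levels.

Switch again to the reference policy at the real time $t_j$. Only unit steps separate the slowed time $\tau_j$ from the switch, so (3) holds for the slowed times. The argument of (a) then gives (4) for $\tau_i$.

Let $\tau$ be the first slowed time with level at least $n$. It bounds the real entry time from above, so we may assume $\tau>0$. A slowed step gains at most $c+1$ levels, hence the level at time $\tau$ is at most $n+c$. Therefore
$$\tau\le\tau_i-\frac{n_i-n-c}{c+1}\le n+\alpha i+1+\beta(n_i-n+1),$$
which proves (b). ∎

### B. Reducing an arbitrary reward to waiting prices

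Fix an integer $M$ with $2\le M\le N-3$. A *path* is a nondecreasing sequence of positive integers $p=(p_0,\dots,p_T)$ that reaches $M$ for the first time at index $T$. Its *lag* at index $k$ is $e_k=k-(p_k-p_0)$.

Given numbers $\lambda_1,\dots,\lambda_{M-1}$, we assign prices to three kinds of step.

| Step | Transition | Price |
|---|---|---|
| wait | $n\to n$ | $\lambda_n$ |
| unit step | $n\to n+1$ | $0$ |
| jump | $n\to m$, with $n+c+1\le m<M$ | $-\gamma[c]\lambda_m$ |

The price of a path made of these steps is the discounted sum of their prices. Such a path is *cheap* if every tail that begins with a wait, at a level $n$, has price at most $[c]\lambda_n$. Informally, the rest of the path is never worse than the $c$ waits that a reference policy might spend there.

**Lemma III.2.** If some reward guarantees $d$, there are $\lambda_1,\dots,\lambda_{M-1}>0$ such that every cheap path from level 1 satisfies
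$$e_k\le d_{p_k+1}\qquad(0\le k<T).\tag{5}$$
If $\gamma=1$, the $\lambda_n$ can be chosen independently of $M$.

*Proof.* See the Appendix. ∎

### C. Constraints on the delays

Two effects compete. Where the waiting prices fall, a cheap path can accumulate lag. Where they do not fall, a cheap path can wait for a long time and pay with later jumps. To measure these effects, set
$$\mu_n=\min_{1\le j\le n}\gamma^j\lambda_j,\qquad a_n=1-\frac{\mu_{n+1}}{\mu_n},\qquad A_n=\sum_{j=1}^{n-1}a_j,\qquad R_n=\sum_{j=n}^{M-1}\frac{\mu_j}{\mu_n},$$
where $a_n$ is defined for $n\le M-2$. Call $n$ a *record* if $\gamma^n\lambda_n=\mu_n$. Level 1 is a record, and so is $n+1$ whenever $a_n>0$.

**Lemma III.3.** For the prices of Lemma III.2, every record $n<M$ satisfies
$$\alpha A_n+\beta R_n\le d_{n+1}+1.\tag{6}$$

*Proof.* Say that a path from level $j$ has *load at most $b$* if $\gamma^j$ times its price is at most $\mu_j[b]$. By (1), placing one step in front of a path of load at most $b$ has the following effect.

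- A wait at a record gives load at most $b+1$, since $1+\gamma[b]=[b+1]$.
- A unit step $j\to j+1<M$ gives load at most $(1-a_j)b$, since $\mu_{j+1}[b]\le\mu_j[(1-a_j)b]$.
- A jump from $j$ to $m=j+c+1$ gives load at most $(\mu_m/\mu_j)(b-c)$. Indeed, $\gamma^j$ times the new price is at most $\gamma^{-c}\mu_m([b]-[c])=\mu_m[b-c]$.

Start at level $n$, jump by $c+1$ as long as the landing level is below $M$, and finish with unit steps. By the third rule, this path has load at most
$$b^-=-\frac{c}{\mu_n}\sum_{i\ge1,\ n+i(c+1)<M}\mu_{n+i(c+1)}\le0 .$$
Since $\mu$ is nonincreasing, grouping the terms of $R_n$ in blocks of $c+1$ gives $\beta R_n\le c-b^-$.

We extend this path backwards to level 1. First add $s_n\ge0$ waits at $n$ so that $b_n=b^-+s_n\in[c-1,c)$. Then, for $j=n-1,\dots,1$, prepend $s_j$ waits at $j$ followed by a unit step, and set
$$b_j=s_j+(1-a_j)b_{j+1}.$$
At a record, choose the integer $s_j\ge0$ so that $b_j\in[c-1,c)$. At other levels take $s_j=0$. These choices are possible because, inductively, $0\le b_{j+1}<c$.

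Every wait occurs at a record and begins a tail of load at most $c$. The path is therefore cheap. Its lag just before leaving level $n$ is
$$\sum_{j\le n}s_j=b_1-b^-+\sum_{j<n}a_jb_{j+1}\ge\alpha+(\beta R_n-c)+\alpha A_n,$$
because $b_{j+1}\ge\alpha$ whenever $a_j>0$. Now apply (5). ∎

For a fixed $\gamma<1$, a single long jump gives a stronger constraint.

**Lemma III.4.** Let $\gamma<1$ and $\kappa=\lceil\log_\gamma(1-\gamma)\rceil$, and suppose some reward guarantees $d$. Set $m_0=1$ and, as long as $m_i<M$,
$$m_{i+1}=m_i+d_{m_i+1}-\alpha i+\kappa+c+1.\tag{7}$$
Then $\alpha i\le d_{m_i+1}$ whenever $m_i<M$. In particular, $(m_i)$ is strictly increasing.

*Proof.* Call a path from level $n$ *affordable* if it is cheap and has price at most $[c]\lambda_n$. We construct inductively a prefix from level 1 to $n=m_i<M$, with final lag $\alpha i$, that gives a cheap path when followed by any affordable path. For $i=0$ the prefix is empty.

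The path of unit steps from $n$ is affordable, so (5) gives $\alpha i\le d_{n+1}$. Suppose now that $m=m_{i+1}<M$, and put $h=m-n\ge\kappa+c+1$. We claim that
$$\gamma^h[c]\lambda_m\le\lambda_n.\tag{8}$$
Otherwise, wait $s=h-\kappa-1$ times at $n$, jump to $m$, and finish with unit steps. The tail beginning with $j\le s$ waits has price
$$[j]\lambda_n-\gamma^{j+1}[c]\lambda_m\le\lambda_n\Big(\frac1{1-\gamma}-\gamma^{-\kappa}\Big)\le0 .$$
This path is affordable. After the prefix, it attains lag $\alpha i+s=d_{n+1}+c$ at level $n$, contradicting (5).

Extend the prefix by $\alpha$ waits at $n$ and by unit steps up to $m$. Append any affordable path from $m$. By (8), the tail beginning with $j\le\alpha$ waits at $n$ has price at most
$$[j]\lambda_n+\gamma^j\lambda_n=[j+1]\lambda_n\le[c]\lambda_n .$$
The continuation from $n$ is thus affordable, which completes the induction. ∎

### D. The least delay

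**Theorem III.5.** Let $c\ge2$ and $5\le N<\infty$. For every $\gamma\in(0,1]$,
$$\sqrt{2\alpha\beta(N-4)}-c\ \le\ D(N,\gamma)\ \le\ \sqrt{2\alpha N}+c.\tag{9}$$
The lower bound is sharp for $\gamma=1$ and the upper bound is sharp for each fixed $\gamma<1$, in the sense that
$$D(N,1)\le\sqrt{2\alpha\beta N}+c+2,\qquad D(N,\gamma)\ge\sqrt{2\alpha(N-4)}-\kappa-2c\quad(\gamma<1).\tag{10}$$

*Proof. Upper bounds.* We space the checkpoints as in the two-egg dropping puzzle. For $r^{\rm a}$, take $D=\lceil\sqrt{2\alpha N}\rceil+\alpha$ and $h_i=D-\alpha i$, truncating the last block at $N$. Level $N$ is reached because
$$\sum_{i\ge1}(D-\alpha i)_+\ge\frac{(D-\alpha)^2}{2\alpha}\ge N .$$
For $r^{\rm b}$, take $D=\lceil\sqrt{2\alpha\beta N}\rceil+\alpha+2$ and
$$h_i=\Big\lfloor\frac{D-1-\alpha i}{\beta}\Big\rfloor\ge\frac{D-2-\alpha i}{\beta}.$$
The positive terms again sum to at least $N$. In both cases Proposition III.1 gives delay $D$.

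*Lower bounds.* Suppose a constant delay $D$ is guaranteed, and let $M=N-3$. Put $Y_n=n+R_n$. From $R_n=1+(1-a_n)R_{n+1}$ we get $Y_{n+1}-Y_n=a_nR_{n+1}$. Either $a_n=0$ or $n+1$ is a record, so (6) yields
$$\beta(Y_{n+1}-Y_n)\le(A_{n+1}-A_n)(d_{n+2}+1-\alpha A_{n+1}).\tag{11}$$
Sum over $n\le M-2$, using $Y_{M-1}=M$ and $\beta R_1\le D+1$:
$$\beta(M-1)\le D+1+\int_0^\infty(D+1-\alpha t)_+\,dt\le\frac{(D+c)^2}{2\alpha}.$$
This proves the lower bound in (9).

For $\gamma<1$, let $I$ be the first index with $m_I\ge M$, and put $E=D+\kappa+c+1$. By (7),
$$M-1\le IE-\frac{\alpha I(I-1)}2\le\frac{(E+\alpha/2)^2}{2\alpha}.$$
Since $1+\alpha/2\le c$, the lower bound in (10) follows. ∎

**Theorem III.6.** Let $c\ge2$ and $N=\infty$. The least value of $\limsup_n d_n/\sqrt n$, over all $d$ guaranteed by some reward, is attained and equals
$$K(c,\gamma)=\begin{cases}\sqrt{8(c-1)},&0<\gamma<1,\\[2pt] \sqrt{8c(c-1)/(c+1)},&\gamma=1.\end{cases}$$

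*Proof.* Put $\theta=1$ if $\gamma<1$ and $\theta=\beta$ if $\gamma=1$. Use $r^{\rm a}$ or $r^{\rm b}$, respectively, with $h_i=\lceil\alpha i/\theta\rceil$. If $n_{i-1}<n\le n_i$, then $n\ge\alpha(i-1)^2/(2\theta)$. Proposition III.1 therefore gives
$$d_n\le2\alpha i+2\le\sqrt{8\alpha\theta n}+2c .$$

Conversely, suppose $d$ is guaranteed and $K>\limsup d_n/\sqrt n$. We apply Lemma A.1 of the Appendix.

If $\gamma<1$, recursion (7) does not depend on $M$, so it defines an infinite increasing sequence. The hypothesis of Lemma A.1 holds with $Y_i=m_i$ and $A_i=i$.

If $\gamma=1$, the prices do not depend on $M$. Letting $M\to\infty$ in (6) shows that the infinite series $R_n$ converge and that (11) still holds. Since $Y_n\ge n$ and $A_{n+1}\ge A_n$, the hypothesis of Lemma A.1 again holds.

In both cases $K^2\ge8\alpha\theta$. ∎

**Remark (Role of the hypotheses).** For $c=1$, Proposition III.1(a) with $h_i=1$ gives $d_n=1$, so nothing is lost. For any $c$, a reward with access to time guarantees $d_n=c$ by penalizing exits and missed deadlines. The lower bounds use only the deadlines, so they remain valid if permanence is not required.

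### E. Exponentially stabilizable systems

Let $\mathcal X$ be the closed unit ball of a Euclidean space of dimension at least two, with $x^{\rm ref}=0$ and $\|\tilde x_0\|=1$. For $C\ge1$ and $\rho\in(0,1)$, let $\mathcal E(C,\rho)$ consist of the systems for which some policy satisfies
$$\|x_k\|\le C\rho^k\|x_0\|\qquad\text{for all }x_0\text{ and }k.$$
The norm may now grow transiently. Put $\bar c=\log_{1/\rho}C$ and $y(x)=\log_\rho\|x\|\in[0,\infty]$.

**Theorem III.7.**

(a) Let $c=\lfloor\bar c\rfloor\ge2$, $\gamma\in(0,1]$ and $0\le K<K(c,\gamma)$. For every reward and every $k_0$, there are $k\ge k_0$ and $f\in\mathcal E(C,\rho)$, of class $C^\infty$ in $x$, having an optimal trajectory from $\tilde x_0$ with
$$\|x_k\|>\rho^{\,k-K\sqrt k}.$$

(b) Let $\gamma=1$ and
$$r(x',x,u)=-e^{-\sqrt{y(x)}}-(\bar c+4)\,\mathbf 1_{\{\|x'\|>C\|x\|\}}.$$
There is $B$, depending only on $\bar c$, such that every optimal trajectory of every $f\in\mathcal E(C,\rho)$ satisfies $\|x_k\|\le\rho^{\,k-B\sqrt k}$ for all $k$.

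*Proof.* (a) Take $\mathcal G_n=\{\|x\|\le\rho^n\}$. The lower bound in Theorem III.6 uses only the deadlines on the test systems built in the Appendix. Each lists finitely many nonzero states and sends all other states to 0.

We choose the listed states on the spheres $\|x\|=\rho^n$ and on distinct rays from the origin. The latter condition excludes only finitely many points at each choice. The reference policy $\pi^\circ$ then satisfies $\|x_k\|\le\rho^{k-c}\|x_0\|$.

To smooth a test system $f$, take for each listed state $z$ a smooth function $\psi_z$ with values in $[0,1]$ and $\psi_z(z)=1$. Choose their supports pairwise disjoint, each avoiding the origin and the rays through the other listed states. Set
$$\hat f(x,u)=\sum_z\psi_z(x)\frac{\|x\|}{\|z\|}f(z,u).$$
Then $\|\hat f(x,u)\|\le\|x\|$, and the trajectories from $\tilde x_0$ are unchanged. Apply the input $\pi^\circ(z)$ on the support of $\psi_z$. A trajectory starting there follows the rays of the reference trajectory from $z$ until it reaches 0, contracting at least as much at each step. Hence $\hat f\in\mathcal E(C,\rho)$.

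If (a) failed, the optimal trajectories of all these systems would meet common deadlines with $\limsup d_n/\sqrt n\le K$. This contradicts the lower bound in Theorem III.6.

(b) Let $\varphi(t)=e^{-\sqrt{\max(t,0)}}$ and $L(v)=\int_v^\infty\varphi$. For $v\ge0$ we have $L(v)=2(1+\sqrt v)e^{-\sqrt v}$. The stabilizing policy never incurs the penalty, and its cost from $x$ is at most
$$\sum_{j\ge0}\varphi(y(x)+j-\bar c)\le L(y(x)-\bar c-1)\le\bar c+3 .$$
An optimal trajectory therefore avoids the penalty too. Thus $y_j=y(x_j)$ satisfies $y_{j+1}\ge y_j-\bar c$.

Fix $k$ with $x_k\ne0$. For $j\le k$, write the remaining cost at time $j$ as $L(v_j)$. Optimality gives $v_j\ge y_j-\bar c-1\ge-\bar c-1$. For $j<k$,
$$(v_{j+1}-v_j)\varphi(v_j)\ge L(v_j)-L(v_{j+1})=\varphi(y_j)\ge\varphi(v_j+\bar c+1).$$
So each increment is at least $e^{-\sqrt{\bar c+1}}$, and at least $1-(\bar c+1)/(2\sqrt{v_j})$ when $v_j>0$. The first bound makes $v_j$ grow at least linearly. The second then gives $v_j\ge j-O(\sqrt{j+1})$, with constants depending only on $\bar c$.

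Let $s=\lceil\sqrt k\rceil$. For large $k$ we have $v_{k-s}\ge v$, where $v=k-O(\sqrt k)$ and $0\le v\le k$. Also $y_j\le y_k+\bar cs$ for $k-s\le j\le k$. Hence
$$s\,\varphi(y_k+\bar cs)\le L(v_{k-s})\le L(v)\le4s\,e^{-\sqrt v}.$$
It follows that $\sqrt{y_k+\bar cs}\ge\sqrt v-\ln4$, so $y_k\ge k-O(\sqrt k)$. Since $y_k\ge0$, enlarging $B$ covers the remaining $k$. ∎

### F. Assessing acceptability through a return threshold

In [1], an optimal policy is shown to be acceptable because its return exceeds a threshold that no unacceptable state-space sequence exceeds. With many regions, a threshold that admits all regular sequences cannot match Theorem III.5.

**Proposition III.8.** Let $N<\infty$ and $c\ge1$, and evaluate returns of state-space sequences from $\tilde x_0$ with a fixed input $u$. Suppose every $c$-regular sequence has $J>\sigma$, and every sequence with $J>\sigma$ enters each $\mathcal G_n$ by time $n+D$, for an integer $D\ge0$. Then $D+1>\beta N/3$.

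*Proof.* Let $I=\lceil N/(c+1)\rceil$ and $E=D+1$. Choose $z_j\in\mathcal S_{j(c+1)}$ for $j<I$, with $z_0=\tilde x_0$. The sequence $(z_0,\dots,z_{I-1},x^{\rm ref},x^{\rm ref},\dots)$ is $c$-regular. Let $V_j$ be its return from $z_j$, so that $\Lambda=V_0-\sigma>0$.

By telescoping, repeating each $z_j$ an additional $s_j$ times lowers the return by
$$\sum_j\gamma^{s_0+\dots+s_{j-1}}[s_j]\eta_j,\qquad \eta_j=\gamma^j\big((1-\gamma)V_j-r(z_j,z_j,u)\big).$$
Repeating only $z_j$, with $s_j=cj+E$, misses the deadline of $\mathcal G_{j(c+1)+1}$. Hence $\eta_j\ge\Lambda/[cj+E]$. Taking every $s_j=c$ preserves regularity, so it loses less than $\Lambda$. Therefore
$$1>\sum_{j<I}\frac{\gamma^{cj}[c]}{[cj+E]}\ge\sum_{k<cI}\frac{\gamma^k}{[k+E]} .$$
Suppose $cI\ge3E$, and put $t=\gamma^E$. The first three blocks of $E$ terms contribute at least
$$\frac1{1+t}+\frac t{1+t+t^2}+\frac{t^2}{(1+t)(1+t^2)}\ge1,$$
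where the inequality holds because the first two fractions fall short of 1 by $t^3/((1+t)(1+t+t^2))$. This is a contradiction, so $3E>cI\ge\beta N$. ∎

## IV. Numerical example

We evaluate the bounds for $\mathcal G_n=\{\|x\|\le0.99^n\}$, $N=400$ and $c=20$; no simulation is involved. The finest tolerance is about 1.8%, and $c$ corresponds to an envelope constant $0.99^{-20}\approx1.22$.

Every system in $\mathcal F_{20}$ has a policy that meets all 400 requirements with a delay of 20 steps. By (9), however,
$$100\le D(400,\gamma)\le143\qquad\text{for every }\gamma\in(0,1].$$
No choice of reward and discount factor guarantees less than five times the attainable delay.

## V. Conclusions

A model-free reward can transfer one settling time to the optimal policy without loss. For $c\ge2$, transferring $N$ of them costs a delay of order $\sqrt N$, with the constants found above.

The lower bounds concern the worst case over nonlinear systems, and the system that defeats a reward depends on that reward. They leave open what can be guaranteed for linear systems or under a known Lipschitz bound. The matching rewards have very unequal weights, and we have not studied how efficiently they can be learned.

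## Appendix

*Proof of Lemma III.2.* Let $r$ guarantee $d$, and set $r^*(x,x')=\max_ur(x',x,u)$. For a finite string $\xi$ of states, let $J^*(\xi)$ be the return under $r^*$ of $\xi$ followed by $x^{\rm ref}$ forever.

A *test system* has a finite main route of distinct states from $\tilde x_0$ to $x^{\rm ref}$. Some of its states also have an exit, which leads to $x^{\rm ref}$ through a finite string of states off the main route. At such a state, one input maximizing the reward of the main transition follows the main route, and all other inputs take the exit. Elsewhere the successor does not depend on the input. Unlisted states, and $x^{\rm ref}$ itself, go to $x^{\rm ref}$.

With the best inputs, following the main route earns its $J^*$ value, while an exit earns at most its $J^*$ value. The reference policy always takes an available exit.

*Step 1: breaking ties.* We claim that there are distinct $z_1,z_2\in\mathcal S_{M+2}$ with $J^*(z_1,z_2)<J^*(z_1)$.

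Suppose not. Take a main route $\tilde x_0,z_1,\dots,z_s,x^{\rm ref}$ with all $z_i\in\mathcal S_{M+2}$, and with direct exits to $x^{\rm ref}$ at $z_1,\dots,z_{s-1}$. This system belongs to $\mathcal F_c$. Backward induction gives
$$J^*(z_i,\dots,z_s)\ge J^*(z_i,z_{i+1})\ge J^*(z_i),$$
so the main route is optimal. For large $s$ it misses the deadline of $\mathcal G_{M+3}$. This proves the claim.

Fix a free ultrafilter $\omega_n$ on each shell $\mathcal S_n$, independently of $M$. Bounded functions have limits along $\omega_n$, and finite intersections of its members are infinite. Put $F(\xi)=\lim_{x\to\omega_M}J^*(x,\xi)$. Then $F(z_1,z_2)<F(z_1)$. For a third state $z_3\in\mathcal S_{M+2}$, the number $F(z_3)$ differs from at least one of these two. We obtain disjoint strings $\xi^-,\xi^+$, each of one or two states of $\mathcal S_{M+2}$, with
$$\delta=F(\xi^+)-F(\xi^-)>0 .$$

*Step 2: a reward on levels.* Define
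$$g_m(x)=\lim_{x'\to\omega_m}r^*(x,x'),\qquad \bar g(n,m)=\lim_{x\to\omega_n}g_m(x),$$
$$g(n,m)=\bar g(n,m)+\gamma F(\xi^+)\mathbf 1_{\{m=M\}},\qquad J_g(p)=\sum_{k<T}\gamma^kg(p_k,p_{k+1}).$$
Call a path *regular* if $e_j-e_i\le c$ for all $i\le j$. Let $W(n)$ be the minimum of $J_g$ over the finitely many regular paths from $n$. Call $p$ *competitive* if
$$J_g(p_k,\dots,p_T)\ge W(p_k)\qquad\text{for every }k .$$
We show that every competitive path $p$ from level 1 satisfies (5).

Form a finite tree by attaching to each vertex $k<T$ of $p$ a new copy of a regular path attaining $W(p_k)$. Let $T_k$ be its number of steps. Given $\varepsilon>0$, assign states to the vertices, parents first, as in the ultrafilter proof of Ramsey's theorem. At a vertex of level $m$, choose an unused $x'\in\mathcal S_m$ such that:

- $|g_{m'}(x')-\bar g(m,m')|<\varepsilon$ for $1\le m'\le M$;
- $|r^*(x,x')-g_m(x)|<\varepsilon$, if the vertex has a parent with state $x$;
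- $|J^*(x',\xi^\pm)-F(\xi^\pm)|<\varepsilon$, if $m=M$.

Each condition defines a member of $\omega_m$, so the choice is possible. On every edge, $r^*$ is then within $2\varepsilon$ of $\bar g$.

Let the main route consist of $\tilde x_0$, the states of $p$, and $\xi^+$. Let the exits be the attached paths, each followed by $\xi^-$. This test system belongs to $\mathcal F_c$. Indeed, the attached paths are regular, and the initial unit step preserves regularity. The step from level $M$ to level $M+2$ lowers the lag by one, which compensates the possible wait in $\xi^\pm$.

At vertex $k$, the main route earns at least $W(p_k)-O(\varepsilon)$, and the exit earns at most $W(p_k)-\gamma^{T_k}\delta+O(\varepsilon)$. For small $\varepsilon$, the main route is thus the only optimal trajectory. It is at level $p_k$ at time $k+1$, so the deadline of $\mathcal G_{p_k+1}$ forces $k+1\le p_k+d_{p_k+1}$. This is (5).

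*Step 3: the prices.* Call a regular path *tight* if all its lags are nonpositive. The path of unit steps is an example. Let $\Phi(n)$ be the minimum of $J_g$ over tight paths from $n$, attained by $p^{(n)}$; in particular $\Phi(M)=0$. Apply potential-based shaping [11]:
$$\tilde g(n,m)=g(n,m)+\gamma\Phi(m)-\Phi(n),\qquad \tilde W=W-\Phi .$$
Then $J_{\tilde g}(p)=J_g(p)-\Phi(p_0)$, so competitiveness is unchanged. Tight paths have $J_{\tilde g}\ge0$, and $J_{\tilde g}(p^{(n)})=0$.

Set $\lambda_n=-\tilde g(n,n)$. For $\gamma=1$, this equals $-\bar g(n,n)$ and is independent of $M$. Three comparisons follow.

- Both $p^{(n)}$ and $p^{(n)}$ preceded by $c$ waits are regular. Hence $\tilde W(n)\le\min\{0,-[c]\lambda_n\}$.
- A unit step followed by $p^{(n+1)}$ is tight. Hence $\tilde g(n,n+1)\ge0$.
- A jump to $m$, followed by $c$ waits and then $p^{(m)}$, is tight. Hence $\tilde g(n,m)\ge\gamma[c]\lambda_m$.

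Thus $J_{\tilde g}$ is at least minus the price, for every path made of the three kinds of step.

If $\lambda_n\le0$, take the path of unit steps from level 1 and insert any number of waits at $n$. All its tails have $J_{\tilde g}\ge0\ge\tilde W$, so it is competitive. This contradicts (5) when there are enough waits. Hence $\lambda_n>0$.

Finally, every cheap path is competitive, by backward induction. A tail beginning with a wait at $n$ has $J_{\tilde g}\ge-[c]\lambda_n\ge\tilde W(n)$. A tail beginning with $n\to m>n$ has
$$J_{\tilde g}\ge\tilde g(n,m)+\gamma\tilde W(m)\ge\tilde W(n),$$
because this step followed by a regular path is regular. Step 2 now gives (5). ∎

**Lemma A.1.** Let $\alpha,\theta,K>0$. Let $(Y_n)$ and $(A_n)$ be nonnegative and nondecreasing, with $Y_n\to\infty$. If, for all large $n$,
$$\theta(Y_{n+1}-Y_n)\le(A_{n+1}-A_n)\big(K\sqrt{Y_n}-\alpha A_n\big),$$
then $K^2\ge8\alpha\theta$.

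*Proof.* Let $t=\liminf A_n/\sqrt{Y_n}$. Since $Y_n$ increases infinitely often, $t\le K/\alpha$. For $\varepsilon>0$ and large $n$,
$$2\theta\big(\sqrt{Y_{n+1}}-\sqrt{Y_n}\big)\le\theta\,\frac{Y_{n+1}-Y_n}{\sqrt{Y_n}}\le(A_{n+1}-A_n)(K-\alpha t+\varepsilon).$$
Summing gives $2\theta\sqrt{Y_n}\le(K-\alpha t+\varepsilon)A_n+O(1)$. Divide by $\sqrt{Y_n}$, take the lower limit, and let $\varepsilon\to0$. We obtain
$$2\theta\le t(K-\alpha t)\le\frac{K^2}{4\alpha}.\qquad∎$$
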